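# The global variational loss of the Kushner optimal filter: existence and uniqueness

Claude

*Autonomous unpublished manuscript*

## Abstract

The Kushner equation is usually given a variational meaning in two pieces: a Wasserstein gradient flow for the propagation and a Fisher gradient flow for the Bayesian update. Lambert, Bonnabel and Bach asked which single loss drives the whole filter. We answer by classifying the sensor-independent metrics for which the filter is a gradient flow for every sensor. The metric must be mildly regular, but need not be local or positive. For elliptic diffusions, and for hypoelliptic diffusions with additive noise, such a metric can exist only if the signal is reversible. It is then unique up to scale: it is the Fisher metric of $p^2/\pi$, where $p$ is the filter and $\pi$ the reversible density. Under integrability conditions this metric does work, and the loss is a Fisher information plus an expected squared prediction error.

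We draw two consequences for Langevin signals. For integrable $\pi$, bounded Lipschitz sensors and regular initial laws, a single proximal scheme converges to the filter with order $1/2$ on finite horizons. For linear sensors and under a convexity condition, a Gaussian restriction of the loss is exact on Kalman–Bucy and Beneš models, and has a time-uniform error bound when the signal has bounded second moments.

## 1 Introduction

Let a hidden state $x_t\in\mathbb R^d$ and an observation process $z_t$, with $z_0=0$, satisfy

$$dx_t=-\nabla V(x_t)\,dt+\sqrt{2\varepsilon}\,d\beta_t,\qquad dz_t=h(x_t)\,dt+d\eta_t. \tag{1}$$

Here $V$ is smooth, and $\beta,\eta$ are Brownian motions, independent of each other and of $x_0$. The observation covariance has been scaled to the identity. We call $h$ the sensor, and write $L=\varepsilon\Delta-\nabla V\cdot\nabla$ and $\pi\propto e^{-V/\varepsilon}$. The conditional density $p_t$ of the state solves the Kushner equation

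$$dp_t=L^*p_t\,dt+p_t\,(h-\mathbb E_{p_t}h)\cdot(dz_t-\mathbb E_{p_t}h\,dt). \tag{2}$$

Each term of (2) has its own proximal scheme. That of Jordan, Kinderlehrer and Otto (JKO) [2] produces the first, by decreasing a relative entropy in the Wasserstein geometry. That of Laugesen, Mehta, Meyn and Raginsky (LMMR) [3] produces the second, by decreasing a prediction error in the Fisher geometry. Lambert, Bonnabel and Bach [1] alternate the two schemes to build a Gaussian filter. They close by asking which global loss the optimal filter minimizes.

A loss defines a flow only together with a metric. The metrics of JKO and LMMR do not depend on the sensor, which enters through the loss alone. We keep this requirement, and allow the metric to depend on the dynamics in any way. The question then has only one answer. Write $I(\rho|\pi)=\int|\nabla\log(\rho/\pi)|^2\rho$ for the relative Fisher information, $y$ for the formal observation $\dot z$, and $\delta z_k=z_{(k+1)\tau}-z_{k\tau}$.

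$$\boxed{\begin{aligned}
&\textbf{The global loss of the optimal filter}\\
&\text{Variable:}\quad \rho\propto p^2/\pi,\quad\text{that is,}\quad p\propto\sqrt{\rho\pi}\\
&\text{Metric:}\quad \text{one half of the Fisher metric of }\rho\\
&\text{Loss:}\quad F^{h,y}(p)=\tfrac{\varepsilon}{4}I(\rho|\pi)+\tfrac12\,\mathbb E_\rho|y-h|^2
\end{aligned}} \tag{3}$$

The corresponding proximal scheme with step $\tau$ is

$$\rho_{k+1}=\arg\min_\rho\Big[\frac{\varepsilon\tau}{4}I(\rho|\pi)+\frac1{2\tau}\,\mathbb E_\rho|\delta z_k-\tau h|^2+\frac12KL(\rho\|\rho_k)\Big]. \tag{4}$$

Our main result is Theorem 1. It covers general elliptic diffusions, and hypoelliptic diffusions with additive noise. Among sensor-independent metrics satisfying two mild regularity conditions, it shows the following.

- If the signal is not reversible, no metric makes the filter a gradient flow for all sensors.
- If the signal is reversible, the metric in (3) is the only candidate up to scale. It works under natural integrability conditions.

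Thus the Langevin form assumed in [1] is necessary, and the Wasserstein, Fisher and Wasserstein–Fisher–Rao metrics of $p$ all fail.

Section 2 reviews earlier work. Section 3 proves the classification. Section 4 proves the convergence of (4) for bounded Lipschitz sensors. Section 5 restricts the loss to Gaussian $\rho$ for linear sensors, bounds the resulting error, and recovers the Kalman–Bucy filter.

## 2 Related works

The two-step viewpoint was developed by Halder and Georgiou for linear Gaussian models [4] and for the Wonham filter [5]. It is used in [1], and recent variational filters such as [6] still assign separate problems to prediction and update. Variational principles of another kind are known. Mitter and Newton [7] characterize the conditional law of the whole trajectory, and Kim, Mehta and Meyn [8] derive the filter from a dual control problem. Neither is a descent of the current density.

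The existence half of our answer rests on known ideas. Dividing by $\sqrt\pi$ turns the filter of a Langevin signal into a Schrödinger equation in imaginary time. This was exploited by Mitter [9], Beneš [10] and Stannat [11]. The normalized imaginary-time flow is classically the gradient flow of a Rayleigh quotient. Claisse, Conforti, Ren and Wang [12] obtained that flow as the limit of a KL proximal scheme with a Fisher information term. Their convergence theorem has no rate, and concerns deterministic potentials that are convex up to a Lipschitz term. Scheme (4) is its analogue for a potential that is white in time. The equilibrium version of $p^2/\pi$ also appears in population genetics, as the ancestral distribution [13].

To our knowledge, the uniqueness of the metric and the necessity of reversibility are new. Neither follows from one term of (2) alone. The Fokker–Planck equation of (1) has many gradient structures, and so does the Bayesian update. For finite Markov chains, Dietert [14] showed that a real diagonalizable generator suffices for some gradient structure, while reversibility is forced if the loss is prescribed to be the relative entropy. We prescribe no loss.

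Our theorem resembles Chentsov's characterization of the Fisher metric. We borrow from its smooth version, due to Bauer, Bruveris and Michor [15], the idea of studying a Schwartz kernel first off the diagonal and then on it. Their constraint is diffeomorphism invariance. We assume no invariance, and derive the constraint from the filtering equation.

Finally, the last step of Section 4 is a splitting estimate in the tradition of [16], and the filter of Section 5 is a projection filter [17] for the metric in (3). In discrete time, error bounds for Gaussian filters near the linear case are given in [18], and uniformly in time in [19].

## 3 The gradient structure of the optimal filter

### 3.1 Filtering metrics

In this section the signal has the more general generator

$$L\varphi=\operatorname{div}(a\nabla\varphi)+f\cdot\nabla\varphi,\qquad\text{and we set}\quad\Gamma(\varphi,\psi)=\nabla\varphi^Ta\nabla\psi .$$

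The field $f$ is smooth. The matrix $a$ is smooth, bounded, symmetric and nonnegative. We assume one of two conditions.

- **(E)** $a(x)$ is invertible for every $x$.
- **(H)** $a$ is constant, nonzero and singular, and the Lie algebra generated by $f$ and the columns of $a$ spans $\mathbb R^d$ at every point.

Condition (H) includes kinetic Langevin dynamics. The signal is called *reversible* if $f=a\nabla\log\pi$ for a smooth function $\pi>0$, which need not be integrable. Model (1) is the reversible case with $a=\varepsilon\mathbb I$.

We represent a velocity by $\partial_t\log p$, modulo constants. With $X(p)=L^*p/p$, Itô's formula turns (2) into

$$d\log p_t=\big(X(p_t)-\tfrac12|h|^2\big)dt+h\cdot dz_t\qquad\text{modulo constants}.$$

The noise is additive, so the Itô and Stratonovich readings agree. The filter is therefore driven by the vector fields $X(p)-\frac12|y-h|^2$, which are affine in $y$ modulo constants.

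We test the gradient property only against compactly supported variations. This weakens the hypothesis of the uniqueness theorem. Let $\mathcal D=C_c^\infty(\mathbb R^d)$, fix a smooth positive probability density $p_*$, and set

$$\mathcal P=\{p\propto p_*e^\varphi:\varphi\in\mathcal D\},\qquad \mathcal T=\mathcal D+\mathbb R1+\mathbb RX(p_*).$$

A direct computation gives

$$X(pe^\varphi)=X(p)+M_p\varphi+\Gamma(\varphi,\varphi),\qquad M_p=\operatorname{div}(a\nabla\,\cdot)+w\cdot\nabla,\qquad w=2a\nabla\log p-f. \tag{5}$$

Hence $X(p)\in\mathcal T$ for all $p\in\mathcal P$. We write $\partial_\varphi$ for the derivative at $s=0$ along the curve $p_s\propto pe^{s\varphi}$. We also fix cutoffs $\chi_n(x)=\chi(x/n)$, where $\chi\in\mathcal D$ is radial, nonincreasing and equal to $1$ near the origin.

**Definition.** A *generalized metric* is a family of bilinear forms $g_p:\mathcal T\times\mathcal D\to\mathbb R$, indexed by $p\in\mathcal P$, with two properties.

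- **(M1)** On $\mathcal D\times\mathcal D$, $g_p$ is symmetric and separately continuous. Moreover $g_p(1,\cdot)=0$.
- **(M2)** Let $p_s\propto p\exp(\sum_is_i\varphi_i)$ be a finite-dimensional family with $\varphi_i\in\mathcal D$. For $\psi\in\mathcal T$ and $\varphi\in\mathcal D$, the map $s\mapsto g_{p_s}(\psi,\varphi)$ is $C^1$, and is the locally uniform limit of $s\mapsto g_{p_s}(\chi_n\psi,\varphi)$.

It is a *filtering metric* if, for every scalar sensor $h\in\mathcal D$ and every $y\in\mathbb R$, some function $F^{h,y}:\mathcal P\to\mathbb R$ satisfies

$$\partial_\varphi F^{h,y}(p)=-g_p\big(X(p)-\tfrac12(y-h)^2,\ \varphi\big)\qquad\text{for all }p\in\mathcal P,\ \varphi\in\mathcal D. \tag{6}$$

The forms $g_p$ may be nonlocal, degenerate or indefinite.

**Theorem 1.** *Assume (E) or (H).*

*(i) Suppose that a nonzero filtering metric $g$ exists. Then (E) holds, the signal is reversible, and $p^2/\pi$ is integrable for every $p\in\mathcal P$. With $\rho$ the normalization of $p^2/\pi$, there is a constant $c\ne0$ such that*

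$$g_p(\varphi_1,\varphi_2)=2c\operatorname{Cov}_\rho(\varphi_1,\varphi_2)\qquad\text{for all }p\in\mathcal P,\ \varphi_1,\varphi_2\in\mathcal D .$$

*(ii) Conversely, suppose that the signal is reversible, that $p_*^2/\pi$ is integrable, and that $X(p_*)$ and $\Gamma(\log\frac{p_*}\pi,\log\frac{p_*}\pi)$ are integrable against it. Then $2\operatorname{Cov}_\rho$ is a filtering metric, with loss*

$$F^{h,y}(p)=\tfrac14\,\mathbb E_\rho\,\Gamma\big(\log\tfrac\rho\pi,\log\tfrac\rho\pi\big)+\tfrac12\,\mathbb E_\rho(y-h)^2 .$$

*Every filtering metric is a constant multiple of this one. Its loss is the same multiple of $F^{h,y}$, up to a term independent of $p$.*

### 3.2 The reversible case

We first prove (ii). Put $u=p/\pi$ and $\ell=\frac12(y-h)^2$. Reversibility gives $L^*p=\operatorname{div}(\pi a\nabla u)$, so

$$\int\Gamma(u,u\varphi)\,\pi=-\int X(p)\,\varphi\,u^2\pi\qquad(\varphi\in\mathcal D). \tag{7}$$

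The proposed loss is the Rayleigh quotient $F=\int(\Gamma(u,u)+\ell u^2)\pi\big/\int u^2\pi$. Differentiating along $ue^{s\varphi}$ and using (7),

$$\partial_\varphi F=2\,\mathbb E_\rho[(\ell-X)\varphi]-2F\,\mathbb E_\rho\varphi .$$

Now take $\varphi=\chi_n$ in (7). The term $\int u\,\Gamma(u,\chi_n)\pi$ tends to zero by Cauchy–Schwarz, since $a$ is bounded. Hence $F=\mathbb E_\rho[\ell-X]$, and $\partial_\varphi F=-2\operatorname{Cov}_\rho(X-\ell,\varphi)$. This is (6).

Property (M1) is clear, and (M2) follows by dominated convergence. The uniqueness claims in (ii) follow from (i), (M2) and (6). The next two subsections prove (i).

### 3.3 A cyclic identity

The gradient condition involves the derivative of $g$ with respect to $p$. We eliminate that derivative to obtain a constraint at each fixed $p$. Write $M=M_p$ and

$$B(\varphi,\psi)=\Gamma(M\varphi,\psi)-\Gamma(\varphi,M\psi).$$

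**Lemma 1.** *A filtering metric satisfies, for all $p\in\mathcal P$ and $\varphi_1,\varphi_2,\varphi_3\in\mathcal D$,*

$$g_p(\varphi_1,B(\varphi_2,\varphi_3))+g_p(\varphi_2,B(\varphi_3,\varphi_1))+g_p(\varphi_3,B(\varphi_1,\varphi_2))=0. \tag{8}$$

*Proof.* By (5), (6) and (M2), each $F^{h,y}$ is $C^2$ along finite-dimensional families. The one-form $g(h,\cdot)$ is the differential of $F^{h,0}-F^{h,1}$, so it is closed for every $h\in\mathcal D$. A $C^1$ form that is a locally uniform limit of closed forms is closed. Taking $h=\chi_n\psi$, we obtain

$$(\partial_{\varphi_1}g)(\psi,\varphi_2)=(\partial_{\varphi_2}g)(\psi,\varphi_1)\qquad(\psi\in\mathcal T). \tag{9}$$

In particular, $\Theta(\varphi_1,\varphi_2,\varphi_3)=(\partial_{\varphi_3}g)(\varphi_1,\varphi_2)$ is a totally symmetric trilinear form on $\mathcal D$.

The one-form $g_p(X(p),\cdot)$ is the differential of $-F^{0,0}$, so it is also closed. By (5), this says that

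$$(\partial_{\varphi_1}g)(X(p),\varphi_2)+g(M\varphi_1,\varphi_2)$$

is symmetric in $\varphi_1,\varphi_2$. The first term is symmetric by (9). Therefore

$$g_p(M_p\varphi_1,\varphi_2)=g_p(\varphi_1,M_p\varphi_2). \tag{10}$$

Let $M_j$ act on trilinear forms by applying $M$ to the $j$th argument. These three operators commute. Let $Q_1=g(\varphi_1,\Gamma(\varphi_2,\varphi_3))$, and define $Q_2,Q_3$ cyclically. Since $\partial_{\varphi_3}M_p=2\Gamma(\varphi_3,\cdot)$, differentiating (10) along $\varphi_3$ gives $M_1\Theta+2Q_2=M_2\Theta+2Q_1$. By the symmetry of $\Theta$,

$$2Q_1-M_1\Theta=2Q_2-M_2\Theta=2Q_3-M_3\Theta .$$

Apply $M_2-M_3$, $M_3-M_1$ and $M_1-M_2$ to these three equal forms, respectively, and add. The result is zero because the three operators sum to zero. The terms in $\Theta$ cancel by commutativity. What remains is twice the left side of (8). ∎

### 3.4 Solving the identity

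Fix $p$. Two local lemmas determine the solutions of (8). Both use only that $a(x)\neq0$ for every $x$.

**Lemma 2.** *Let $\nu$ be a distribution on an open set $U$. If $\langle\nu,B(\varphi,\psi)\rangle=0$ for all $\varphi,\psi\in C_c^\infty(U)$, then $a\nabla\nu=\nu w$. Under (H), $\nu=0$.*

*Proof.* Put $D=\operatorname{div}(a\nabla\,\cdot)$, $Y=(a\nabla\nu)\cdot\nabla$ and $A=\operatorname{div}(\nu a\nabla\,\cdot)=\nu D+Y$. The hypothesis says that $AM=M^*A$, as differential operators with distribution coefficients. Here $M^*=D-w\cdot\nabla-\operatorname{div}w$. Modulo operators of order at most two,

$$AM\equiv\nu D^2+YD+\nu(w\cdot\nabla)D,\qquad M^*A\equiv\nu D^2+3YD-\nu(w\cdot\nabla)D .$$

The third-order symbol of the difference must vanish, so

$$(\xi^Ta\xi)\ \xi\cdot(\nu w-a\nabla\nu)=0\qquad\text{for all }\xi\in\mathbb R^d.$$

Near any point there is a basis of vectors $\xi$ with $\xi^Ta\xi>0$. This proves the first claim.

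Assume (H). For $n\in\ker a$, the equation gives $(n\cdot f)\nu=0$. For a column $e$ of $a$, it shows that $\partial_e\nu$ is a smooth multiple of $\nu$. Consequently, if a smooth function $\zeta$ satisfies $\zeta\nu=0$, then $(\partial_e\zeta)\nu=0$.

Suppose that $x_0\in\operatorname{supp}\nu$. Call a function *flat* if it vanishes at $x_0$ together with all its iterated derivatives along the range of $a$. We have shown that $n\cdot f$ is flat for every $n\in\ker a$. Flat functions form an ideal that is stable under differentiation along the range of $a$. Hence the vector fields whose components in $\ker a$ are flat form a Lie algebra. It contains $f$ and the columns of $a$, and its values at $x_0$ lie in the range of $a$. This contradicts (H). ∎

By the Schwartz kernel theorem, a separately continuous bilinear form on $\mathcal D$ is given by a distribution on $\mathbb R^d\times\mathbb R^d$. If that kernel is supported on the diagonal, the form is a locally finite sum $\sum_\alpha\langle\nu_\alpha,\psi\,\partial^\alpha\varphi\rangle$ with distributions $\nu_\alpha$ [20, Theorems 5.2.1 and 5.2.3].

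**Lemma 3.** *Let $\tilde g$ be a symmetric form whose kernel is supported on the diagonal. If $\tilde g$ satisfies (8), then $\tilde g(\varphi,\psi)=\langle\nu_0,\varphi\psi\rangle$ for a distribution $\nu_0$.*

*Proof.* Work on a small ball $U$ on which $\tilde g\neq0$. Let $m$ be the order of $\tilde g$ on $U$, and let $\sigma(\xi)=\sum_{|\alpha|=m}\nu_\alpha\xi^\alpha$. A nonzero polynomial cannot vanish on an open set. So we can choose $\xi$ such that $\sigma(\xi)$ is a nonzero distribution on $U$ and $\xi^Ta\xi>0$ on $U$.

Take $\zeta,\zeta'\in C_c^\infty(U)$ with $\zeta'=1$ near $\operatorname{supp}\zeta$. Then $\tilde g(\zeta e^{t\xi\cdot x},\zeta'e^{-t\xi\cdot x})$ is a polynomial in $t$, whose coefficient of $t^m$ is $\langle\sigma(\xi),\zeta\rangle$. Exchanging the two arguments multiplies this coefficient by $(-1)^m$. By symmetry, $m$ is even.

Now let $(s_1,s_2,s_3)=(1,2,-3)$, and insert in (8) the functions

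$$\varphi_1=\zeta e^{ts_1\xi\cdot x},\qquad\varphi_2=\zeta'e^{ts_2\xi\cdot x},\qquad\varphi_3=\zeta'e^{ts_3\xi\cdot x}.$$

The exponentials cancel, and the left side is again a polynomial in $t$. Its coefficient of $t^{m+4}$ is $\langle\sigma(\xi),(\xi^Ta\xi)^2\zeta\rangle$ multiplied by

$$\sum_{\rm cyclic}s_1^m\,s_2s_3\,(s_2^2-s_3^2)=30-24\cdot2^m-6(-3)^m .$$

This number is negative for every even $m\ge2$. Since $\zeta$ is arbitrary, $m=0$. ∎

*Proof of Theorem 1(i).* Let $\gamma(x,x')$ be the kernel of $g_p$.

**Step 1: off the diagonal.** In (8), take $\varphi_1$ supported in one ball and $\varphi_2,\varphi_3$ supported in a disjoint ball. The last two terms vanish, so Lemma 2 applies to $\nu=g_p(\varphi_1,\cdot)$ on the second ball. Under (H), it follows that $\gamma=0$ off the diagonal.

Under (E), put $\omega=a^{-1}w$. Lemma 2 and symmetry give, off the diagonal,

$$\nabla_x\gamma=\omega(x)\,\gamma,\qquad\nabla_{x'}\gamma=\omega(x')\,\gamma .$$

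Thus $\gamma$ is smooth there, by iterating local Sobolev regularity. Along every smooth path it solves a linear ODE. On each connected component it is therefore either identically zero or nowhere zero.

Suppose that $\gamma$ is not identically zero off the diagonal. If $d\ge2$, the complement of the diagonal is connected. Then $\omega(x)=\nabla_x\log|\gamma(x,x')|$ for all $x\ne x'$, so $\omega$ is closed and hence a gradient. If $d=1$, $\omega$ is a gradient in any case. Write $\omega=\nabla\log\varrho$. By (5), $f=a\nabla\log\pi$ with $\pi=p^2/\varrho$, so the signal is reversible.

Moreover, $\gamma(x,x')/(\varrho(x)\varrho(x'))$ is locally constant off the diagonal. It is constant by connectedness if $d\ge2$, and by symmetry if $d=1$. Call its value $-b$, with $b\neq0$.

**Step 2: on the diagonal.** Suppose first that $\gamma=0$ off the diagonal. Lemma 3 gives $g_p(\psi,\varphi)=\langle\nu_0,\psi\varphi\rangle$. Since $g_p(\chi_n,\varphi)\to g_p(1,\varphi)=0$, we get $\nu_0=0$. By (M2), $g_p=0$.

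Otherwise we are in the reversible situation of Step 1, where $M=\varrho^{-1}\operatorname{div}(\varrho a\nabla\,\cdot)$. The quantity

$$\int\Gamma(M\varphi,\psi)\,\varrho=-\int(M\varphi)(M\psi)\,\varrho$$

is symmetric in $\varphi,\psi$, so $\int B(\varphi,\psi)\varrho=0$. The form with kernel $\varrho\otimes\varrho$ therefore satisfies (8). Lemma 3, applied to the kernel $\gamma+b\,\varrho\otimes\varrho$, gives

$$g_p(\psi,\varphi)=\langle\nu_0,\psi\varphi\rangle-b\int\psi\varrho\int\varphi\varrho\qquad(\psi,\varphi\in\mathcal D).$$

Take $\psi=\chi_n$ and let $n\to\infty$. The left side tends to zero. This forces $Z=\int\varrho<\infty$ and $\nu_0=bZ\varrho$. Hence $g_p=bZ^2\operatorname{Cov}_\rho$ on $\mathcal D\times\mathcal D$.

**Step 3: the factor is constant.** Since $g\ne0$, the second case of Step 2 occurs for some $p$. So (E) holds, the signal is reversible, and $p^2/\pi$ is integrable for that $p$, hence for all $p\in\mathcal P$. Under (E), $\pi$ is unique up to a factor. In both cases of Step 2 we can therefore write $g_p=2c(p)\operatorname{Cov}_\rho$. By (M2), $c$ is $C^1$ along finite-dimensional families.

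The derivative $\partial_{\varphi_3}\operatorname{Cov}_\rho(\varphi_1,\varphi_2)$ is twice a third cumulant, so it is totally symmetric. Equation (9) then gives

$$(\partial_{\varphi_3}c)\operatorname{Cov}_\rho(\varphi_1,\varphi_2)=(\partial_{\varphi_1}c)\operatorname{Cov}_\rho(\varphi_3,\varphi_2).$$

Given $\varphi_3$, choose $\varphi_1=\varphi_2\ne0$ uncorrelated with $\varphi_3$ under $\rho$. We obtain $\partial_{\varphi_3}c=0$. Any two points of $\mathcal P$ are joined by a one-dimensional family, so $c$ is constant. ∎

### 3.5 Information geometry interpretation

The operator $M_p$ generates the motion of the state backward in time, given the observations. In the reversible case, $\rho$ is its reversible law. Identity (10) says that a filtering metric must make this backward generator symmetric.

For a static state, $a=0$ and $f=0$, that constraint is empty. The Fisher metric of any normalizable power $p^r$, $r>0$, then works, and LMMR is the choice $r=1$. State noise removes this freedom and forces $r=2$.

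**Corollary.** *Consider (1) with $\nabla V$ and $\Delta V$ of polynomial growth, and take $p_*$ Gaussian. For each of the Fisher, Wasserstein and Wasserstein–Fisher–Rao metrics of $p$, there are a sensor and an observation value for which the filter is not the gradient flow of any loss.*

*Proof.* These metrics have the form $g_p(\psi,\varphi)=\operatorname{Cov}_p(\psi,\Phi)$, where

$$\lambda_1\Phi-\lambda_2\,p^{-1}\operatorname{div}(p\nabla\Phi)=\varphi-\mathbb E_p\varphi ,\qquad \lambda_1,\lambda_2\ge0,\quad\lambda_1+\lambda_2>0.$$

We have $\mathcal T\subset L^2(p)$. The Poincaré inequality and the Lax–Milgram theorem give (M1) and (M2).

Take $\varphi_n=\zeta\cos(nx_1)$ with $\zeta\in\mathcal D$. Then $\operatorname{Var}_\rho\varphi_n\to\frac12\int\zeta^2\rho$. If $\lambda_2>0$, then $g_p(\varphi_n,\varphi_n)\to0$, which is incompatible with Theorem 1(i). If $\lambda_2=0$, the limit is proportional to $\int\zeta^2p$. Theorem 1(i) would then give $p\propto\pi$ for every $p\in\mathcal P$, which is absurd. ∎

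## 4 A single proximal scheme for the optimal filter

We return to model (1). If $p\propto p_ke^{s\varphi}$, then $\frac12KL(\rho\|\rho_k)=s^2\operatorname{Var}_{\rho_k}\varphi+o(s^2)$. So (4) is a proximal step for the metric and loss of Theorem 1.

In this section $\pi$ is a probability density, and $\|\cdot\|_r$ is the norm of $L^r(\pi)$. We set

$$\mathcal E(u)=\varepsilon\int|\nabla u|^2\pi,\qquad N(u)=\|u\|_2^2+\mathcal E(u).$$

The term $\frac\varepsilon4I(\rho|\pi)$ means $\mathcal E(\sqrt{\rho/\pi})$, and is infinite when $\sqrt{\rho/\pi}\notin H^1(\pi)$.

**Theorem 2.** *Assume that $e^{-V/\varepsilon}$ is integrable and that $h$ is bounded and Lipschitz. Put $u_0=p_0/\pi$, and suppose that a constant $K$ bounds $|h|$, $\varepsilon\|\nabla h\|_F^2$, $u_0$, $1/u_0$ and $\mathcal E(u_0)$. Start (4) from $\rho_0\propto p_0^2/\pi$. Then every step has a unique minimizer. The densities $p_k^\tau\propto\sqrt{\rho_k\pi}$ satisfy, for $\tau\le1$,*

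$$\max_{k\tau\le T}\ \mathbb E\int|p_k^\tau-p_{k\tau}|\,dx\le C(K,T)\sqrt\tau .$$

The potential and the dimension enter only through $K$. No convexity or growth condition is imposed on $V$.

We use the following standard facts [21, 22]. The signal does not explode, and $L$ generates the symmetric Markov semigroup of the form $\mathcal E$ on $H^1(\pi)$. Under the reference probability $\mathbb Q$, the process $z$ is a Brownian motion. The filter is $p_t=u(t)\pi/\|u(t)\|_1$, where $u$ is the square-integrable solution of the Zakai equation

$$u(t)=e^{tL}u_0+\int_0^te^{(t-s)L}\big(h\,u(s)\big)\cdot dz_s. \tag{11}$$

The mass $\|u(t)\|_1$ is the density of the true law of the observations with respect to $\mathbb Q$. Below, $C$ depends only on $K$ and $T$.

### 4.1 One proximal step

Let $v\in H^1(\pi)$ be bounded above and below by positive constants. We minimize, over $u\ge0$,

$$\tau\mathcal E(u)+J(u,v),\qquad J(u,v)=\int\Big(u^2\log\frac uv-\frac{u^2}2+\frac{v^2}2\Big)\pi. \tag{12}$$

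Truncating $u$ to $[\inf v,\sup v]$ increases neither term. A truncated minimizing sequence has a subsequence that converges weakly in $H^1(\pi)$ and almost everywhere. So there is a minimizer with values in this interval. It is unique because (12) is strictly convex in $u^2$. Denote it by $Sv$, and define

$$\Lambda_k=\exp\big(h\cdot\delta z_k-\tfrac\tau2|h|^2\big),\qquad v_k=\Lambda_ku_k,\qquad u_{k+1}=Sv_k .$$

We claim that $\rho_k\propto u_k^2\pi$. Write $u=r\hat u$ with $\|\hat u\|_2=1$. For $v=v_k$, expression (12) equals

$$r^2\Big[\tau\mathcal E(\hat u)+\int\hat u^2\log(\hat u/v_k)\,\pi\Big]$$

plus a function of $r$ alone. If the claim holds at step $k$, the bracket is the objective of (4) at $\rho=\hat u^2\pi$, up to a constant. The claim follows by induction, together with existence and uniqueness in (4).

Let $u=Sv$ and $\sigma=\log(v/u)$. The Euler–Lagrange equation of (12) is $-\tau Lu=u\sigma$, or equivalently

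$$u=\mathcal R(v-e),\qquad\mathcal R=(1-\tau L)^{-1},\qquad e=u\,(\exp\sigma-1-\sigma)\ge0. \tag{13}$$

Testing the equation against $u$ and $u^{-3}$ gives $\int u^2\sigma\pi\ge0$ and $\int u^{-2}\sigma\pi\le0$. Since $\exp(\pm2\sigma)\ge1\pm2\sigma$, we obtain $\|u\|_2\le\|v\|_2$ and $\|1/u\|_2\le\|1/v\|_2$. Comparing $u$ with the competitor $v$ in (12), we conclude that

$$N(u)+\tau^{-1}J(u,v)\le N(v),\qquad\|1/u\|_2\le\|1/v\|_2. \tag{14}$$

### 4.2 Convergence to the Kushner filter

**Moment bounds.** Let $\Lambda=\exp(h\cdot(z_{t+r}-z_t)-\frac r2|h|^2)$ with $r\le1$. For a fixed function $u$, Gaussian integration gives, at almost every $x$,

$$\mathbb E_{\mathbb Q}\Lambda=1,\qquad\mathbb E_{\mathbb Q}\Lambda^2=\exp(r|h|^2),\qquad\mathbb E_{\mathbb Q}\Lambda^{-2}=\exp(3r|h|^2),$$

$$\mathbb E_{\mathbb Q}|\nabla(\Lambda u)|^2=\exp(r|h|^2)\big(|\nabla u+ru\,\nabla h^Th|^2+ru^2\|\nabla h\|_F^2\big).$$

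Hence $\mathbb E_{\mathbb Q}N(\Lambda u)\le(1+Cr)N(u)$. Combining these bounds with (14) and the independence of increments, we get, up to time $T$,

$$\mathbb E_{\mathbb Q}\big[N(u_k)+\|1/u_k\|_2^2+\|1/v_k\|_2^2\big]\le C,\qquad\sum_k\mathbb E_{\mathbb Q}J(u_{k+1},v_k)\le C\tau. \tag{15}$$

**Comparison with a linear scheme.** There is a universal constant $C_0$ such that

$$(\exp\sigma-1-\sigma)^4\le C_0\,\big(\exp(2\sigma)-1-2\sigma\big)^3\big(1+\exp(-2\sigma)\big)\qquad(\sigma\in\mathbb R).$$

Indeed, the ratio of the two sides is continuous for $\sigma\neq0$, and tends to zero at $0$ and at $\pm\infty$. Let $j_k=\frac12u_{k+1}^2(\exp(2\sigma)-1-2\sigma)$ be the integrand of $J(u_{k+1},v_k)$. The defect $e_k$ in (13) then satisfies

$$e_k\le C\,j_k^{3/4}\,\big(u_{k+1}^{-2}+v_k^{-2}\big)^{1/4}.$$

Apply Hölder's inequality jointly in $k$, $x$ and the observations. By (15),

$$\sum_k\mathbb E_{\mathbb Q}\|e_k\|_1\le C\,\tau^{3/4}\,(T/\tau)^{1/4}\le C\sqrt\tau .$$

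Define $\bar u_0=u_0$ and $\bar u_{k+1}=\mathcal R(\Lambda_k\bar u_k)$. By (13),

$$\bar u_{k+1}-u_{k+1}=\mathcal R\big(\Lambda_k(\bar u_k-u_k)+e_k\big).$$

The resolvent $\mathcal R$ contracts $L^1(\pi)$, and $\mathbb E_{\mathbb Q}\Lambda_k=1$. Therefore

$$\mathbb E_{\mathbb Q}\|\bar u_k-u_k\|_1\le C\sqrt\tau. \tag{16}$$

**Error of the linear scheme.** Let $k(t)=\lfloor t/\tau\rfloor$. Let $\bar u(t)$ be $\bar u_{k(t)}$ multiplied by the factor $\Lambda$ of the interval $[k(t)\tau,t]$. Since $\mathcal R$ does not increase $N$, we have $\mathbb E_{\mathbb Q}N(\bar u(t))\le C$. Itô's formula gives

$$\bar u(t)=\mathcal R^{k(t)}u_0+\int_0^t\mathcal R^{k(t)-k(s)}\big(h\,\bar u(s)\big)\cdot dz_s. \tag{17}$$

For $\lambda\ge0$ and an integer $n\ge0$,

$$0\le(1+\lambda)^{-n}-\exp(-n\lambda)\le\frac{n\lambda^2}{2(1+\lambda)^n}\le\frac\lambda2 .$$

If $r\ge0$ and $|r-n\tau|\le\tau$, it follows that $|\exp(-r\lambda/\tau)-(1+\lambda)^{-n}|\le\min(1,3\lambda/2)$. By the spectral theorem,

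$$\|(e^{rL}-\mathcal R^n)v\|_2^2\le\tfrac32\,\tau\,\mathcal E(v).$$

Also $\sum_i\mathcal E(h_iv)\le CN(v)$. Subtracting (17) from (11) and using the Itô isometry, we obtain

$$\mathbb E_{\mathbb Q}\|u(t)-\bar u(t)\|_2^2\le C\tau+C\int_0^t\mathbb E_{\mathbb Q}\|u(s)-\bar u(s)\|_2^2\,ds .$$

Gronwall's lemma and (16) yield $\mathbb E_{\mathbb Q}\|u(k\tau)-u_k\|_1\le C\sqrt\tau$.

**Normalization.** Returning to the true probability,

$$\mathbb E\int|p_k^\tau-p_{k\tau}|\,dx=\mathbb E_{\mathbb Q}\Big\|\frac{\|u(k\tau)\|_1}{\|u_k\|_1}\,u_k-u(k\tau)\Big\|_1\le2\,\mathbb E_{\mathbb Q}\|u_k-u(k\tau)\|_1 .$$

This proves Theorem 2. ∎

## 5 Variational Gaussian approximation of the global loss

### 5.1 The restricted gradient flow

Take a linear sensor $h(x)=Gx$. We no longer require $\pi$ to be integrable. We constrain $\rho$ to be a Gaussian $q=\mathcal N(\mu,P)$, so that the filter is approximated by $\hat p\propto\sqrt{q\pi}$. Integration by parts puts the loss (3) in the form

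$$\mathcal V(\mu,P)-y\cdot G\mu+\text{const},\qquad\mathcal V=\frac\varepsilon4\operatorname{tr}P^{-1}+\mathbb E_qW,\qquad W=\frac{|\nabla V|^2}{4\varepsilon}-\frac{\Delta V}2+\frac{|Gx|^2}2 .$$

For one half of the Fisher metric, the gradient flow of a function $F(\mu,P)$ is $\dot\mu=-2P\nabla_\mu F$ and $\dot P=-4P(\nabla_PF)P$. We therefore define the approximate filter by

$$\boxed{\begin{aligned}
&d\mu_t=2P_t\,(G^Tdz_t-b_t\,dt),&& b_t=\mathbb E_{q_t}\nabla W,\\
&\dot P_t=\varepsilon\mathbb I-2P_tA_tP_t,&& A_t=\mathbb E_{q_t}\nabla^2W.
\end{aligned}} \tag{18}$$

### 5.2 A time-uniform error bound

**Theorem 3.** *Assume that the signal does not explode and that $\kappa_-\mathbb I\preceq\nabla^2W\preceq\kappa_+\mathbb I$, with $\kappa_->0$. Let $p_0\propto\sqrt{q_0\pi}$, where the eigenvalues of $P_0$ lie in $\big[\sqrt{\varepsilon/(2\kappa_+)},\sqrt{\varepsilon/(2\kappa_-)}\big]$. Then (18) has a global solution, and the following hold.*

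*(a) If $W$ is quadratic, then $p_t=\hat p_t$ for all $t$.*

*(b) If $\sup_t\mathbb E|x_t|^2<\infty$, then $m_2=\sup_t\mathbb E\big[|x_t-\mu_t|^2+\operatorname{tr}P_t\big]$ is finite, and*

$$\sup_{t\ge0}\ \mathbb E\,I(p_t|\hat p_t)\le\frac{\Omega^2\,m_2}{2\varepsilon\kappa_-},\qquad\Omega=\sup_{x,x'}\|\nabla^2W(x)-\nabla^2W(x')\| .$$

No smallness of $\Omega$ is required. The condition on $P_0$ can always be met by widening $[\kappa_-,\kappa_+]$. Convexity of $W$ is the type of condition used for filter stability in [11]. It allows several wells in $V$: the Hessian bounds hold if $V$ is $|x|^2/2$ plus any smooth compactly supported function and $G^TG$ is large enough.

*Proof.* **Existence.** If $v$ is a unit eigenvector of $P$ with eigenvalue $\lambda$, then $v^T\dot Pv=\varepsilon-2\lambda^2v^TAv$. This is positive below the stated interval and negative above it. So the spectrum of $P_t$ stays in the interval. The coefficients of (18) are locally Lipschitz and $b$ grows linearly in $\mu$, so the solution is global.

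**The bound on $m_2$.** We use the loss as a Lyapunov function. Its derivatives are

$$\nabla_\mu\mathcal V=b,\qquad\nabla_\mu^2\mathcal V=A,\qquad\nabla_P\mathcal V=-\tfrac14P^{-1}\dot PP^{-1}.$$

The motion of $P$ thus contributes a nonpositive term. By Itô's formula, the drift of $\mathcal V(\mu_t,P_t)$ is at most

$$-2b^TPb+2b^TPG^TGx_t+2\operatorname{tr}(GPAPG^T)\le-b^TPb+C(1+|x_t|^2).$$

Let $x_*$ minimize $W$, and put $\bar{\mathcal V}=\mathcal V-W(x_*)$. Strong convexity and the bounds on $P$ give

$$\frac{\kappa_-}2|\mu-x_*|^2\le\bar{\mathcal V}\le\frac{|b|^2}{2\kappa_-}+C .$$

The drift is therefore at most $-c\bar{\mathcal V}+C(1+|x_t|^2)$, where $c,C>0$ depend only on $d,\varepsilon,\kappa_\pm$ and $G$. Under the assumption of (b), localization and Gronwall's lemma bound $\mathbb E\bar{\mathcal V}$ uniformly in time. Hence $m_2<\infty$.

**A formula for $p_t/\hat p_t$.** Fix $t$ and condition on $z$. Define

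$$\hat W_s(x)=b_s\cdot(x-\mu_s)+\tfrac12(x-\mu_s)^TA_s(x-\mu_s),\qquad\phi_s(x)=-\tfrac14(x-\mu_s)^TP_s^{-1}(x-\mu_s)+c_s .$$

The constants $c_s$ can be chosen so that $\zeta_s(x)=\phi_s(x)-Gx\cdot z_s$ is $C^1$ in $s$ and

$$\partial_s\zeta_s=\varepsilon\Delta\phi_s+\varepsilon|\nabla\phi_s|^2-\hat W_s. \tag{19}$$

Indeed, the spatial gradients of the two sides agree by (18).

By Girsanov's theorem, the law of the signal started at $x_0$ has density

$$\sqrt{\pi(x_t)/\pi(x_0)}\ \exp\Big(-\int_0^t\big(W(x_s)-\tfrac12|Gx_s|^2\big)ds\Big)$$

with respect to Brownian motion of covariance $2\varepsilon\mathbb I$. Let $\mathbb W_x$ be the law of this Brownian motion started at $x$. It is reversible for Lebesgue measure. By Bayes' formula, the conditional law of $x_t=x$ and of the reversed path $Y_r=x_{t-r}$ is proportional to

$$\sqrt{\pi(x)}\,\exp\Big(\phi_0(Y_t)-\int_0^tW(Y_r)\,dr+Gx\cdot z_t+\int_0^tG^Tz_{t-r}\cdot dY_r\Big)\,\mathbb W_x(dY)\,dx. \tag{20}$$

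Apply Itô's formula to $\zeta_{t-r}(Y_r)$ and use (19). The exponent in (20) becomes

$$\phi_t(x)+\Big[\int_0^t\nabla\phi_{t-r}(Y_r)\cdot dY_r-\varepsilon\int_0^t|\nabla\phi_{t-r}(Y_r)|^2dr\Big]-H(Y),$$

where $H(Y)=\int_0^t(W-\hat W_{t-r})(Y_r)\,dr$. The bracket is the logarithm of the Girsanov density of the linear diffusion

$$dY_r^x=-\varepsilon P_{t-r}^{-1}(Y_r^x-\mu_{t-r})\,dr+\sqrt{2\varepsilon}\,d\tilde\beta_r,\qquad Y_0^x=x .$$

Thus $p_t(x)/\hat p_t(x)\propto\mathbb E\exp(-H(Y^x))$. Moreover, the law of $Y^x$ tilted by $\exp(-H)$ is the conditional law of the reversed signal given $z$ and $x_t=x$.

If $W$ is quadratic, then $W-\hat W_s$ is constant in space. This proves (a).

**The gradient estimate.** We have $Y_r^x=Y_r^0+\Phi_rx$, where $\Phi_r$ depends only on $z$ and $\|\Phi_r\|\le\exp(-r\sqrt{2\varepsilon\kappa_-})$. So the Hessian of $x\mapsto H(Y^x)$ has a deterministic bound, and $\exp(C|x|^2-H(Y^x))$ is convex in $x$ for some $C$. Its expectation is finite for every $x$ by (20), because $W$ is bounded below and $\phi_0$ is bounded above. Monotonicity of difference quotients then allows differentiation under the expectation:

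$$\nabla\log\frac{p_t}{\hat p_t}(x_t)=-\mathbb E\Big[\int_0^t\Phi_{t-s}^T\,\nabla(W-\hat W_s)(x_s)\,ds\ \Big|\ z_{[0,t]},\,x_t\Big].$$

The field $\nabla(W-\hat W_s)$ is $\Omega$-Lipschitz and has mean zero under $q_s$. Hence

$$|\nabla(W-\hat W_s)(x_s)|^2\le\Omega^2\big(|x_s-\mu_s|^2+\operatorname{tr}P_s\big).$$

Finally, $\mathbb EI(p_t|\hat p_t)=\mathbb E|\nabla\log(p_t/\hat p_t)(x_t)|^2$. The inequalities of Jensen and Minkowski give

$$\big(\mathbb EI(p_t|\hat p_t)\big)^{1/2}\le\Omega\sqrt{m_2}\int_0^t\exp\big(-r\sqrt{2\varepsilon\kappa_-}\big)\,dr\le\frac{\Omega\sqrt{m_2}}{\sqrt{2\varepsilon\kappa_-}} .$$

This proves (b). ∎

### 5.3 The Kalman–Bucy and Beneš filters as particular cases

Let $V(x)=\frac12x^TSx$ with $S$ symmetric positive definite. Then $A_t=S^2/(2\varepsilon)+G^TG$. The density $\hat p_t$ is a Gaussian $\mathcal N(m_t,\Sigma_t)$, with $\Sigma^{-1}=\frac12(P^{-1}+S/\varepsilon)$ and $\Sigma^{-1}m=\frac12P^{-1}\mu$. In these variables, (18) becomes

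$$dm=-Sm\,dt+\Sigma G^T(dz-Gm\,dt),\qquad\dot\Sigma=-S\Sigma-\Sigma S-\Sigma G^TG\Sigma+2\varepsilon\mathbb I .$$

These are the Kalman–Bucy equations.

For a nonlinear example, take $d=1$, $\varepsilon=\frac12$, $V=-\log\cosh x$ and $G\ne0$. Then $W=\frac12+\frac12G^2x^2$, so (18) is exact. The density $\hat p_t\propto\cosh(x)\sqrt{q_t(x)}$ is a mixture of two Gaussians, which is the filter of Beneš [10]. A Gaussian approximation of $p_t$ itself cannot reproduce it.

## Conclusion

For the diffusions of Theorem 1, asking for one regular metric that serves all sensors settles the question raised in [1]. The signal must be reversible, and the metric must be the Fisher metric of $p^2/\pi$. Under the stated integrability conditions, the loss is then a Fisher information plus a prediction error. We make no claim about metrics designed for one fixed sensor. It remains open whether Theorem 2 extends to unbounded sensors, and whether Theorem 3 extends to nonlinear sensors or nonconvex $W$.
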